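\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{eg}[theorem]{Example}
\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\diag}{\operatorname{diag}}
\numberwithin{equation}{section}

\begin{document}

\title[Existence and Degree of Polynomial Extensions]
{Existence and Degree of Polynomial Extensions for Generalized Semi-Infinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Exchange methods for polynomial generalized semi-infinite programs (GSIPs) require polynomial extensions, whose existence has been known only for special constraints. We study index sets that are given by arbitrary polynomial inequalities and have a compact graph. Suppose the decision set is convex and the lower level constraints satisfy the linear independence constraint qualification (LICQ) everywhere. We prove that every point has a polynomial extension, given by one explicit iteration. The iteration has size polynomial in the size of the constraints and in a condition number $\Lambda$. For a fixed degree in the index variables, the degree of the extension grows at most exponentially in $\Lambda$, by a bound that does not involve the numbers of variables. Exponential growth is necessary, even for two decision variables and even for rational extensions. For arbitrary compact decision sets, we characterize existence under the Mangasarian--Fromovitz condition, with a polynomial degree bound for concave constraints. When the decision set is a sphere, existence is undecidable even under LICQ.
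\end{abstract}

\maketitle

\section{Introduction}

A generalized semi-infinite program (GSIP) has the form
\begin{equation}\label{gsip}
\left\{
\begin{array}{cl}
\min & f(x)\\
\mathit{s.t.} & g(x,u)\ge 0\quad \forall u\in U(x),\\
 & x\in X.
\end{array}\right.
\end{equation}
Here $X\subseteq\re^n$ is compact, $g=(g_1,\ldots,g_s)$, and
\[
U(x)=\{u\in\re^p:\ h_1(x,u)\ge0,\ldots,h_m(x,u)\ge0\}.
\]
All of $f,g_j,h_i$ are polynomials. We assume throughout that the graph
\[
G:=\{(x,u):\ x\in X,\ u\in U(x)\}
\]
is nonempty and compact. A \emph{selection} is a map $q:X\to\re^p$ with $q(x)\in U(x)$ for all $x\in X$. A \emph{polynomial extension} at $(\hat x,\hat u)\in G$ is a polynomial selection with $q(\hat x)=\hat u$.

Hu and Nie \cite{HN} solve \eqref{gsip} by a hierarchy of polynomial optimization relaxations. If a minimizer $\hat x$ of the current relaxation violates the constraint at $\hat u\in U(\hat x)$, they add the cut $g(x,q(x))\ge0$, where $q$ is a polynomial extension at $(\hat x,\hat u)$. Their method applies only when such $q$ can be found, and they ask how to get it for general $U(x)$. The same need arises in bilevel optimization \cite{NWYZ,NYZ} and in generalized Nash equilibrium problems \cite{NTZ}.

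Formulas are known for boxes, simplices and annuli \cite{NWYZ}, and for ellipsoids \cite{HN}. For constraints linear in $u$, one can search for an extension by linear or semidefinite programming \cite{HN,NYZ}, but the search may fail. Existence is still an assumption in the later work \cite{HNZ} on polyhedral $U(x)$. Interpolation gives extensions when feasibility is needed at only finitely many points \cite{NTZ}.

Two other lines of work are related. Under the linear independence constraint qualification (LICQ), a GSIP can be transformed into a semi-infinite program (SIP) by differentiable changes of coordinates \cite{Still}. These changes are not polynomial. Polynomial paths and Nash parameterizations for a fixed semialgebraic set are studied in \cite{CF} and the work cited there. The difficulty for extensions is that $\hat u$ is typically a boundary point of a moving nonconvex set. A polynomial approximation of a smooth selection then need not be feasible.

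\bigskip\noindent
{\bf Contributions}\,
We answer the question of Hu and Nie for inequality constraints under the standard constraint qualifications, and we determine how large the degree must be.

\begin{itemize}
\item Suppose $X$ is convex and LICQ holds on $G$. Then every point of $G$ has a polynomial extension, given by one explicit iteration (Theorem~\ref{thm:main}). The sets $U(x)$ may be nonconvex or disconnected. The iteration has size polynomial in the size of $h$ and in a condition number $\Lambda$. When the degree of $h$ in $u$ is fixed,
\begin{equation}\label{intro:deg}
\deg q\ \le\ D_x\cdot 2^{O(\Lambda)}\cdot(\log_2 2\kappa m)^{O(1)}.
\end{equation}
Here $D_x\ge1$ bounds the degree of $h$ in $x$, and $\kappa$ is a ratio of singular values. The dimensions $n$ and $p$ do not appear. As consequences, \eqref{gsip} is equivalent to a polynomial SIP, and the method of \cite{HN} converges with no further assumption.

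\item The factor $2^{O(\Lambda)}$ is optimal up to the constant in the exponent (Theorem~\ref{thm:lower}). We give examples over the unit disc, with LICQ, $D_x=O(k^2)$ and $\Lambda=O(k)$, in which every polynomial or rational selection has degree at least $2^{k-1}$.

\item Suppose $X$ is any compact set and the Mangasarian--Fromovitz constraint qualification (MFCQ) holds on $G$. Then an extension exists if and only if a continuous selection passes through the point and a first order condition holds there (Theorem~\ref{thm:crit}). For concave constraints with nonempty fibers, the degree is polynomial in $n$ and the conditioning (Theorem~\ref{thm:concave}). When $X$ is the $2$-sphere, existence is undecidable even under LICQ (Theorem~\ref{thm:undec}).
\end{itemize}

The construction follows a path by Newton's method, in the manner of Shub and Smale \cite{SS}, using the inverse-free iteration of Ulm \cite{Ulm} and Hald \cite{Hald}. Since no division occurs, the output is a polynomial in the endpoint of the path. A final correction makes it exactly feasible. The lower bound uses the angle doubling of the classical solenoid, and is in the spirit of quantitative topology \cite{Gromov}.

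Section~\ref{sec:pre} defines the condition number. Section~\ref{sec:ext} gives the construction and its consequences. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:gen} treats general compact sets $X$, and Section~\ref{sec:con} lists some remaining questions.

\section{Preliminaries}\label{sec:pre}

\noindent{\bf Notation}\,
Vectors carry the Euclidean norm and matrices the operator norm. We write $e$ for the all-ones vector, and inequalities between vectors are entrywise. For symmetric matrices, $P\preceq Q$ means that $Q-P$ is positive semidefinite. Let $h=(h_1,\ldots,h_m)$, and let $A(x,u)\in\re^{m\times p}$ be its Jacobian in $u$.

\subsection{Constraint qualifications}

An index $i$ is active at $(x,u)\in G$ if $h_i(x,u)=0$. LICQ holds at $(x,u)$ if the active gradients $\nabla_uh_i$ are linearly independent. MFCQ holds there if some $\xi$ satisfies $\nabla_uh_i^T\xi>0$ for all active $i$. LICQ implies MFCQ. For any $M>0$, LICQ holds at $(x,u)\in G$ if and only if $AA^T+2M\diag(h)$ is positive definite there.

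\subsection{The condition number}

Let $X$ be convex, with diameter $R>0$, and let LICQ hold on $G$.

\begin{defi}\label{def:cond}
Let $\sigma,\kappa,M,M_0,M_1$ be positive numbers, and let $\Omega\subseteq\re^p$ be a compact convex set containing the $(\sigma/M)$-neighborhood of every $U(x)$. Assume that
\begin{equation}\label{c1}
\sigma^2I\preceq AA^T+2M\diag(h)\preceq\kappa^2\sigma^2I\quad\text{on }G,
\end{equation}
and that on $X\times\Omega$,
\begin{equation}\label{c2}
\begin{aligned}
\|h(x,u)-h(x',u)\|&\le M_0\|x-x'\|,\\
\|A(x,u)-A(x',u')\|&\le M_1\|x-x'\|+M\|u-u'\|.
\end{aligned}
\end{equation}
The corresponding condition number is
\[
\Lambda:=\max\{1,\ RMM_0/\sigma^2,\ RM_1/\sigma\}.
\]
\end{defi}

Such data always exist. Take $\Omega$ containing the unit neighborhoods of all $U(x)$, choose the constants in \eqref{c2}, and then take $\sigma\le M$ small and $\kappa$ large.

Replacing $x,u,h$ by $x/R$, $Mu/\sigma$, $Mh/\sigma^2$ does not change degrees. After this scaling we may take
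\begin{equation}\label{normal}
R=\sigma=M=1,\qquad M_0=M_1=\Lambda .
\end{equation}

\section{Polynomial extensions}\label{sec:ext}

In this section $X$ is convex and LICQ holds on $G$.

\subsection{The algorithm}

Assume the scaling \eqref{normal}. Introduce slack variables $y\in\re^m$, write $z=(u,y)$, and put
\[
F(x,z):=h(x,u)-\tfrac12(y_1^2,\ldots,y_m^2),\qquad
J:=\begin{bmatrix}A&-\diag(y)\end{bmatrix},\qquad S:=JJ^T .
\]
Thus $J$ is the Jacobian of $F$ in $z$. If $x\in X$ and $F(x,z)=0$, then $u\in U(x)$ and $S=AA^T+2\diag(h)$, so $I\preceq S\preceq\kappa^2I$.

At a KKT point of the lower level problem for $g_j$, the multiplier vector equals $S^{-1}A\nabla_ug_j$. This is a rational Lagrange multiplier expression in the sense of \cite{HN,Nie}. The algorithm carries along a polynomial approximation $W$ of $S^{-1}$. Let
\[
K:=\lceil1000\Lambda\rceil,\qquad L:=\lceil\log_2\log_2(2\kappa m)\rceil .
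\]

\begin{alg}\label{alg}
Given $(\hat x,\hat u)\in G$, treat $x$ as a vector of indeterminates.
\begin{description}
\item[Step 0] Let $\hat y_i:=\sqrt{2h_i(\hat x,\hat u)}$, $z_0:=(\hat u,\hat y)$ and $W_0:=S(\hat x,z_0)^{-1}$.
\item[Step 1] For $j=1,\ldots,K+L$, let $x^j:=\hat x+\min\{j/K,1\}(x-\hat x)$ and
\begin{align*}
z_j&:=z_{j-1}-J(x^j,z_{j-1})^T\,W_{j-1}\,F(x^j,z_{j-1}),\\
W_j&:=2W_{j-1}-W_{j-1}\,S(x^j,z_j)\,W_{j-1}.
\end{align*}
\item[Step 2] Write $z_{K+L}=(u,y)$ and output
\[
q(x):=u+\frac{\|x-\hat x\|^2}{8m}\,A(x,u)^TW_{K+L}\,e .
\]
\end{description}
\end{alg}

Step~0 does not involve $x$. Steps~1 and~2 use only additions, subtractions and multiplications.

\begin{theorem}\label{thm:main}
Let $X$ be convex, let LICQ hold on $G$, and assume the scaling \eqref{normal}. Let $h$ have degree at most $D_x\ge1$ in $x$ and at most $D\ge2$ in $u$. For every $(\hat x,\hat u)\in G$, Algorithm~\ref{alg} returns a polynomial extension $q$ with the following properties.
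\begin{itemize}
\item[(i)] For all $x\in X$,
\[
h(x,q(x))\ge\frac{\|x-\hat x\|^2}{24m}\,e,\qquad
\|q(x)-\hat u\|\le11\Lambda\|x-\hat x\|.
\]
\item[(ii)] $\deg q\le D_x(2D+2)^{2(K+L+1)}$.
\item[(iii)] If $h$ and $A$ can be evaluated with $E$ ring operations, then $q$ can be evaluated with $O\big((K+L)(E+n+m^2(m+p))\big)$ ring operations.
\end{itemize}
\end{theorem}

Part (ii) gives \eqref{intro:deg}. By (iii), a cut $g(x,q(x))\ge0$ need not be expanded into monomials. It can be written with one new variable and one equation of degree at most two for each operation.

\subsection{Proof of Theorem~\ref{thm:main}}

As long as the $u$-components lie in $\Omega$, \eqref{c2} and \eqref{normal} give
\begin{gather}
\|J(x,z)-J(x',z')\|\le\Lambda\|x-x'\|+\|z-z'\|,\label{lipJ}\\
\|F(x,z+\Delta)-F(x,z)-J(x,z)\Delta\|\le\tfrac12\|\Delta\|^2.\label{taylor}
\end{gather}
For $x\in X$, call $(x,z)$ \emph{regular} if $S(x,z)\succeq\frac14I$ and the ball of radius $\frac12$ about $u$ lies in $\Omega$. Call $(z,W)$ \emph{$\theta$-accurate at $x$} if $(x,z)$ is regular, $W$ is symmetric, and
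\[
\|S^{-1/2}F\|\le\theta,\qquad \|I-S^{1/2}WS^{1/2}\|\le\theta .
\]
Here and in the next lemma, $F,J,S$ are evaluated at $(x,z)$.

\begin{lemma}\label{lem}
Let $(z,W)$ be $\theta$-accurate at $x$, with $\theta\le1/100$.
\begin{itemize}
\item[(a)] We have $\|J\|\le2\kappa$. If $x'\in X$ and $\Lambda\|x'-x\|+\|z'-z\|\le\delta\le\frac14$, then $(x',z')$ is regular and
\begin{equation}\label{compare}
(1-2\delta)^2S\preceq S(x',z')\preceq(1+2\delta)^2S .
\end{equation}
\item[(b)] If $x'\in X$, $\Lambda\|x'-x\|\le\eps$ and $\theta+5\eps\le1/100$, then $(z,W)$ is $(\theta+5\eps)$-accurate at $x'$.
\item[(c)] Let $z':=z-J^TWF$ and $W':=2W-WS(x,z')W$. Then $\|z'-z\|\le1.01\theta$, and $(z',W')$ is $36\theta^2$-accurate at $x$.
\end{itemize}
\end{lemma}

\begin{proof}
We use repeatedly that $\|J^Tv\|=\|S^{1/2}v\|$ and $\|S^{-1/2}\|\le2$. Let $r(\Delta)$ be the remainder vector in \eqref{taylor}.

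(a) The map $\Delta\mapsto-J^TS^{-1}(F+r(\Delta))$ sends the ball $\|\Delta\|\le2\theta$ into the ball of radius $\theta+4\theta^2\le2\theta$. By Brouwer's theorem it has a fixed point $\Delta$. Then $z^*:=z+\Delta$ satisfies $F(x,z^*)=0$. Hence $u^*\in U(x)$, and the singular values of $J(x,z^*)$ lie in $[1,\kappa]$. By \eqref{lipJ}, $\|J\|\le\kappa+2\theta\le2\kappa$.

Since $\delta+2\theta\le\frac12$, we have $\|u'-u^*\|\le\frac12$ and $\|J(x',z')-J(x,z^*)\|\le\frac12$. So $(x',z')$ is regular. Finally, \eqref{compare} follows from
\[
\|J(x',z')^Tv-J^Tv\|\le\delta\|v\|\le2\delta\|J^Tv\|.
\]

(b) Regularity follows from (a). Let $F',S'$ be the values at $(x',z)$. We have $\|F'-F\|\le\eps$, so \eqref{compare} gives
\[
\|S'^{-1/2}F'\|\le\frac{\theta+2\eps}{1-2\eps}\le\theta+5\eps .
\]
Accuracy means $(1-\theta)S^{-1}\preceq W\preceq(1+\theta)S^{-1}$. By \eqref{compare}, the eigenvalues of $S'^{1/2}WS'^{1/2}$ lie between $(1-\theta)(1-2\eps)^2$ and $(1+\theta)(1+2\eps)^2$. Both numbers are within $\theta+5\eps$ of $1$.

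(c) We have $\|z'-z\|=\|S^{1/2}WF\|\le(1+\theta)\theta\le\delta:=1.01\theta$, so $(x,z')$ is regular. Let $F',S'$ be the values at $(x,z')$. Then
\[
S^{-1/2}F'=(I-S^{1/2}WS^{1/2})S^{-1/2}F+S^{-1/2}r(z'-z).
\]
This vector has norm at most $\theta^2+\delta^2$. By \eqref{compare}, $\|S'^{-1/2}F'\|\le3\theta^2$. As in (b), the eigenvalues of $S'^{1/2}WS'^{1/2}$ lie between $(1-\theta)(1-2\delta)^2$ and $(1+\theta)(1+2\delta)^2$, hence within $6\theta$ of $1$. The claim now follows from
\[
I-S'^{1/2}W'S'^{1/2}=(I-S'^{1/2}WS'^{1/2})^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x\in X$ and put $\tau:=\|x-\hat x\|\le1$ and $x^0:=\hat x$. By convexity, all $x^j$ lie in $X$.

We claim that $(z_j,W_j)$ is $(\tau^2/200)$-accurate at $x^j$ for $0\le j\le K$. The initial pair is $0$-accurate. In the inductive step, $\Lambda\|x^j-x^{j-1}\|\le\tau/1000$. So $(z_{j-1},W_{j-1})$ is $(\tau/100)$-accurate at $x^j$ by Lemma~\ref{lem}(b). Part (c) then gives accuracy $36\tau^2/10^4\le\tau^2/200$.

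For $j>K$ we have $x^j=x$, and each step squares the quantity $36\theta$. Thus $(z_{K+l},W_{K+l})$ is $\theta_l$-accurate at $x$ with $36\theta_l\le4^{-2^l}\tau^2$. By the choice of $L$, the last pair $(z,W)$ is $\theta$-accurate with
\[
\theta\le\min\{1/144,\ \tau^2/(72\kappa m)\}.
\]

Put $\eta:=\tau^2/(8m)$ and $\Delta:=\eta J^TWe$. Then $q(x)$ is the $u$-component of $z+\Delta$, and $\|\Delta\|\le2.02\,\eta\sqrt m\le0.26\tau^2$. Write
\[
F(x,z+\Delta)=\eta e+F+\eta(SW-I)e+r(\Delta).
\]
Since $\|S^{1/2}\|\le2\kappa$, the three error terms satisfy
\begin{gather*}
\|F\|\le2\kappa\theta\le\tfrac29\eta,\qquad
\eta\|(SW-I)e\|\le4\kappa\theta\sqrt m\,\eta\le\tfrac1{18}\eta,\\
\|r(\Delta)\|\le2.05\,m\eta^2\le0.26\eta .
\end{gather*}
Therefore $h(x,q(x))\ge F(x,z+\Delta)\ge\frac13\eta e$, which is the first inequality in (i).

By Lemma~\ref{lem}(c), the first $K$ steps move $z$ by at most $0.0101K\tau$ in total, and the next $L$ steps by at most $0.01\tau$. Adding $\|\Delta\|$ gives the second inequality in (i). In particular $q(\hat x)=\hat u$.

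For (ii), suppose the entries of $z_{j-1},W_{j-1}$ have degree at most $d$ in $x$, where $d\ge D_x$. Then $F(x^j,z_{j-1})$ and $J(x^j,z_{j-1})$ have degrees at most $(D+1)d$ and $Dd$. Hence
\[
\deg z_j\le(2D+2)d,\qquad \deg W_j\le2d+2D(2D+2)d\le(2D+2)^2d .
\]
Step~2 also multiplies the degree bound by at most $(2D+2)^2$. This proves (ii). Each step takes $O(1)$ evaluations of $h,A$ and $O(1)$ matrix products, which proves (iii).
\end{proof}

\subsection{Convergence properties}

The output of Algorithm~\ref{alg} is also polynomial in its starting data. This gives a polynomial version of the transformation in \cite{Still}.

\begin{cor}\label{cor:sip}
Let $X$ be convex and semialgebraic, and let LICQ hold on $G$. There are a compact semialgebraic set $T$ and a polynomial map $Q(x,t)$ with $U(x)=Q(x,T)$ for all $x\in X$. Hence, for every $g$, the GSIP \eqref{gsip} has the same feasible set as the polynomial SIP with constraints
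\[
x\in X,\qquad g(x,Q(x,t))\ge0\quad\forall t\in T .
\]
\end{cor}

\begin{proof}
Assume \eqref{normal}. Let $T$ be the set of all $t=(\hat x,z_0,W_0)$ arising in Step~0. It is the image of $G$ under a continuous semialgebraic map. Let $Q(x,t)$ be the result of Steps~1 and~2. Theorem~\ref{thm:main} gives $Q(x,T)\subseteq U(x)$, and taking $\hat x=x$ gives the reverse inclusion.
\end{proof}

Let $v(x):=\min_j\min_{u\in U(x)}g_j(x,u)$. The method of \cite{HN} starts from $\mathcal F_0=X$ and computes a minimizer $\hat x_k$ of $f$ on $\mathcal F_k$. It stops if $\mathcal F_k$ is empty, in which case \eqref{gsip} is infeasible, or if $v(\hat x_k)\ge0$, in which case $\hat x_k$ is optimal. Otherwise it forms $\mathcal F_{k+1}$ by adding cuts. One of them is $g(x,q_k(x))\ge0$, where $q_k$ is an extension at a point $(\hat x_k,\hat u_k)$ attaining $v(\hat x_k)$.

\begin{theorem}\label{thm:conv}
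Let $X$ be convex, let LICQ hold on $G$, and let the extensions come from Algorithm~\ref{alg}. Let $\gamma>0$ be a Lipschitz constant for all $g_j$ on $X\times\Omega$, and put $b:=\gamma(R+11\Lambda\sigma/M)$. For each $\eps>0$, at most $(1+2b/\eps)^n$ iterates satisfy $v(\hat x_k)<-\eps$. If the method does not stop, every accumulation point of $\{\hat x_k\}$ is a global minimizer of \eqref{gsip}.
\end{theorem}

\begin{proof}
Let $v(\hat x)=g_j(\hat x,\hat u)$ with $\hat u\in U(\hat x)$, and let $q$ be the extension at $(\hat x,\hat u)$. Undoing the scaling in Theorem~\ref{thm:main}(i) gives
\[
v(x)\le g_j(x,q(x))\le v(\hat x)+b\|x-\hat x\|/R\qquad(x\in X).
\]
So $v$ is Lipschitz. If $v(\hat x_k)<-\eps$, the $k$th cut forces $\|\hat x_l-\hat x_k\|>\eps R/b$ for all $l>k$. Since $X$ lies in a ball of radius $R$, comparing volumes gives the count. If the method does not stop, then $v(\hat x_k)\to0$, so every accumulation point is feasible. It is optimal because each $f(\hat x_k)$ is a lower bound for \eqref{gsip}.
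\end{proof}

\section{Exponential degree is necessary}\label{sec:lower}

This section shows that no other construction avoids the exponential factor in \eqref{intro:deg}.

\begin{theorem}\label{thm:lower}
Let $X$ be the closed unit disc in $\re^2$. For each $k\ge2$ there is a tuple $h$ with rational coefficients, $p=2k+2$ and $m=k+1$, such that:
\begin{itemize}
\item[(i)] $h$ has degree $8$ in $u$ and degree $O(k^2)$ in $x$;
\item[(ii)] $G$ is nonempty and compact, LICQ holds on $G$, and Definition~\ref{def:cond} is satisfied with $\kappa=O(1)$ and $\Lambda=O(k)$;
\item[(iii)] every polynomial selection has degree at least $2^{k-1}$, and every rational selection without poles on $X$ has a numerator of degree at least $2^{k-1}$.
\end{itemize}
The implied constants are absolute.
\end{theorem}

The set $U(x)$ will be a tube around a closed curve. As $|x|$ grows, $k$ stages of angle doubling are switched on one at a time. The tube stays well conditioned, but along the boundary of the disc every selection must travel around the whole curve.

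\begin{proof}
\emph{The construction.} Let $\delta\in(0,1/36]$ be a rational absolute constant, to be fixed below. For $t\in[0,1]$ and $2\le j\le k$, put
\[
\zeta(t):=k(t-1+\delta)/\delta,\qquad \omega_j(t):=\min\{1,\max\{0,\zeta(t)-j+1\}\}.
\]
Only one $\omega_j$ varies at a time, so $\omega=(\omega_2,\ldots,\omega_k)$ is $(k/\delta)$-Lipschitz. Let $\tilde\omega$ be its Bernstein polynomial of degree $\lceil k^2/\delta^4\rceil$. On $[0,1]$, the map $\tilde\omega$ has entries in $[0,1]$, is $(k/\delta)$-Lipschitz, and is within $\delta$ of $\omega$.

Identify $\re^2$ with $\cpx$, and set
\[
a_1(x):=x,\qquad a_j(x):=\tilde\omega_j(|x|^2)\quad(2\le j\le k).
\]
On $X$ we have $|a_j|\le1$, and the vector $a(x)$ is $O(k)$-Lipschitz. With $r:=\max\{1,\lceil\zeta(|x|^2)\rceil\}\le k$,
\begin{equation}\label{front}
|a_j|\ge1-\delta\ \text{ for }j<r,\qquad |a_j|\le\delta\ \text{ for }j>r .
\end{equation}
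When $|x|=1$, all of $a_2,\ldots,a_k$ lie in $[1-\delta,1]$.

Let $\phi(w):=w^2(2-|w|^2)$. For $u=(u_0,\ldots,u_k)\in\cpx^{k+1}$, define
\[
\Phi_0:=|u_0|^2-1,\qquad \Phi_j:=u_j-a_j(x)\phi(u_{j-1})\quad(1\le j\le k),
\]
and let $h_j:=\delta^2-|\Phi_j|^2$ for $0\le j\le k$. Then (i) holds. Each $U(x)$ is nonempty, since $\Phi=0$ can be solved recursively.

For $|w|^2\le2$ we have $|\phi(w)|=1-(1-|w|^2)^2\le1$. If $1-3\delta\le|w|\le1+\delta$, then $|\phi(w)|\ge1-36\delta^2\ge1-\delta$. By induction, every $u\in U(x)$ satisfies $|u_j|\le1+\delta$ for all $j$, and
\begin{equation}\label{modulus}
|u_j|\ge1-3\delta\quad\text{if } j=0 \text{ or }\ |a_1|,\ldots,|a_j|\ge1-\delta .
\end{equation}
In particular, $G$ is compact.

\smallskip
\emph{The condition number.} Fix $(x,u)\in G$. For $0\le j<r$, put $n_j:=u_j/|u_j|$. Write the corresponding components of $w\in\cpx^{k+1}$ as $w_j=(\alpha_j+i\beta_j)n_j$, with $\alpha_j,\beta_j$ real. Define the real linear map $\mathcal L:\cpx^{k+1}\to\re\times\cpx^k$ by
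\[
(\mathcal Lw)_j:=
\begin{cases}
2\alpha_0,&j=0,\\
w_j-2i\beta_{j-1}n_j,&1\le j<r,\\
w_r-2i\beta_{r-1}a_rn_{r-1}^2,&j=r,\\
w_j,&j>r.
\end{cases}
\]
At a point $\nu$ with $|\nu|=1$, the derivative of $\phi$ sends $(\alpha+i\beta)\nu$ to $2i\beta\nu^2$. By \eqref{front}, \eqref{modulus} and $|\Phi_j|\le\delta$, we have $u_j-n_j=O(\delta)$ for $j<r$, and $n_j-a_jn_{j-1}^2=O(\delta)$ for $1\le j<r$. So each block of the Jacobian $D_u\Phi$ differs from that of $\mathcal L$ by $O(\delta)$. Both maps are block bidiagonal. Hence $\|D_u\Phi-\mathcal L\|\le C_0\delta$, with $C_0$ independent of $k$ and $\delta$. Fix $\delta$ so that $C_0\delta\le\frac12$.

We solve $\mathcal Lw=b$ for a given $b$ as follows. Take $\alpha_0=b_0/2$, $\beta_{r-1}=0$, and $w_j=b_j$ for $j\ge r$. For $j=r-1,\ldots,1$, take
\[
\alpha_j=\operatorname{Re}(b_j\bar n_j),\qquad
\beta_{j-1}=\tfrac12(\beta_j-\iota_j),\quad\text{where }\iota_j:=\operatorname{Im}(b_j\bar n_j).
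\]
Then $\|\beta\|\le\frac12(\|\beta\|+\|\iota\|)$, so $\|\beta\|\le\|\iota\|$ and $\|w\|\le\|b\|$. Thus $\mathcal L$ has a right inverse of norm at most $1$. It follows that $\|(D_u\Phi)^Tb\|\ge\frac12\|b\|$ for all $b$.

For $\lambda\in\re^{k+1}$ we have $A^T\lambda=-2(D_u\Phi)^T(\lambda_j\Phi_j)_j$. So for any $M\ge1$,
\[
\lambda^T\big(AA^T+2M\diag(h)\big)\lambda\ \ge\ \sum_j\lambda_j^2\big(|\Phi_j|^2+h_j\big)=\delta^2\|\lambda\|^2 .
\]
Hence LICQ holds, and we can take $\sigma=\delta$.

Let $\Omega:=\{u:\ |u_j|\le3\text{ for all }j\}$. Each $h_j$ with $j\ge1$ is one fixed polynomial in $(a_j,u_{j-1},u_j)$. The matrix $A$ has at most four nonzero entries in each row and at most two in each column. Therefore $\|A\|$, $M$ and $\kappa$ can be taken to be $O(1)$. Since $a(x)$ is $O(k)$-Lipschitz, $M_0$ and $M_1$ can be taken to be $O(k)$. This proves (ii).

\smallskip
\emph{The degree.} Let $q=(q_0,\ldots,q_k)$ be a continuous selection. By \eqref{modulus}, no $q_j$ vanishes on the circle $|x|=1$. Let $d_j$ be the winding number of $q_j$ about $0$ along this circle. Since $q_0$ has no zero in the disc, $d_0=0$. On the circle,
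\[
|q_j-a_j\phi(q_{j-1})|\le\delta<|a_j\phi(q_{j-1})|,
\]
and $\phi(q_{j-1})$ is a positive multiple of $q_{j-1}^2$. The function $a_1$ winds once, while $a_j>0$ for $j\ge2$. Hence $d_1=1$ and $d_j=2d_{j-1}$ for $j\ge2$, so $d_k=2^{k-1}$.

Consequently $\operatorname{Re}q_k$ has at least $2^k$ zeros on the circle, and it does not vanish identically there. A real polynomial of degree $d$ that does not vanish identically on the circle has at most $2d$ zeros on it. This proves (iii).
\end{proof}

A division-free computation of multiplicative depth $l$ produces degree at most $2^l$. So in these examples every such computation of an extension needs depth at least $k-1$, while Algorithm~\ref{alg} uses $O(k)$ steps.

\section{General decision sets}\label{sec:gen}

We now let $X$ be any compact set, and we weaken LICQ to MFCQ. Two obstructions appear.

\begin{eg}
{\rm (a) Let $X$ be the unit circle in $\cpx$, and let $U(x)=\{u\in\cpx:|u^2-x|^2\le\frac14\}$. LICQ holds. There is no continuous selection $q$, because $q^2$ would have winding number $1$.

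(b) Let $X=[-1,1]$ and $U(x)=\{u:\ u\ge x,\ u\ge-x,\ u\le2\}$. MFCQ holds, but no differentiable selection passes through $(0,0)$.}
\end{eg}

\subsection{A criterion for existence}

Under MFCQ, these are the only two kinds of obstruction. Scale $X$ to have diameter at most $1$. If MFCQ holds on $G$, compactness gives $\mu\in(0,1]$ such that every $(x,u)\in G$ has a vector $\xi$ with
\begin{equation}\label{mfcq}
\|\xi\|\le1,\qquad h(x,u)+A(x,u)\xi\ge\mu e .
\end{equation}
Let $\Omega$ be a compact convex set containing the unit neighborhood of every $U(x)$. Let $B\ge1$ bound the gradients and Hessians of all $h_i$ on $\operatorname{conv}(X)\times\Omega$.

We say that the \emph{tangent condition} holds at $(\hat x,\hat u)$ if there are an affine map $\ell$ and a constant $C\ge0$ such that
\begin{equation}\label{tangent}
\ell(\hat x)=\hat u,\qquad h(x,\ell(x))\ge-C\|x-\hat x\|^2e\quad\forall x\in X .
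\end{equation}
It holds if the linear system
\begin{equation}\label{linsys}
\nabla_xh_i(\hat x,\hat u)+P^T\nabla_uh_i(\hat x,\hat u)=0\qquad(i\text{ active})
\end{equation}
has a solution $P\in\re^{p\times n}$, as one sees by taking $\ell(x)=\hat u+P(x-\hat x)$. This is the case if LICQ holds at the single point $(\hat x,\hat u)$, and in particular if no constraint is active. For $\hat x$ in the interior of $X$, solvability of \eqref{linsys} is also necessary for \eqref{tangent}.

We will use Bernstein averaging. Translate so that $X\subseteq[-1,1]^n$, and fix an integer $N\ge1$. For $x\in X$, form the random point with coordinates $2b_i/N-1$, where the $b_i$ are independent binomial variables with parameters $N$ and $(1+x_i)/2$. Let $x'$ be a nearest point of $X$ to this point, with ties broken by a fixed rule. Then
\begin{equation}\label{bern}
\E\|x'-x\|\le2\sqrt{n/N}.
\end{equation}
For every function $\psi$ on $X$, the mean $\E\psi(x')$ is a polynomial in $x$ of degree at most $nN$.

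\begin{theorem}\label{thm:crit}
Let $X$ be compact and let MFCQ hold on $G$. A point $(\hat x,\hat u)\in G$ has a polynomial extension if and only if the tangent condition holds there and some continuous selection $\varphi$ satisfies $\varphi(\hat x)=\hat u$. In this case the extension can be chosen with
\begin{equation}\label{growth}
h(x,q(x))\ge\frac{\mu^2}{16B}\|x-\hat x\|^2e\qquad(x\in X).
\end{equation}
If $\varphi$ and $\ell$ are $L_0$-Lipschitz, with $L_0\ge1$, it can also be chosen with degree $O\big((n^2L_0^2+C)B^4/\mu^4\big)$.
\end{theorem}

\begin{proof}
If $q$ is an extension, take $\varphi=q$ and let $\ell$ be the linearization of $q$ at $\hat x$.

For the converse, put $\eps:=\mu^2/(80B^2)$ and $\tau:=\|x-\hat x\|$. By uniform continuity and \eqref{bern}, we can choose $N$ so that
\[
\E\big(\|x'-x\|+\|\varphi(x')-\varphi(x)\|\big)\le\eps\qquad(x\in X).
\]
Since $\ell-\varphi$ vanishes at $\hat x$, we can choose a positive integer $N'\ge C/\eps$ such that $w:=(1-\tau^2)^{N'}$ satisfies $w\|\ell-\varphi\|\le\eps$ on $X$. Bernoulli's inequality gives
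\begin{equation}\label{bernoulli}
N'\tau^2w\le1-w .
\end{equation}
Let $\xi_{x'}$ satisfy \eqref{mfcq} at $(x',\varphi(x'))$. Define the polynomial maps
\[
c:=\E\varphi(x'),\qquad \xi:=\E\xi_{x'},\qquad b:=w\ell+(1-w)c .
\]
On $X$ we have $\|c-\varphi\|\le\eps$, $\|b-\varphi\|\le2\eps$ and $\|\xi\|\le1$.

We first show that
\begin{equation}\label{viol}
h(x,b)\ge-5B\eps(1-w)e .
\end{equation}
If $w\le\frac12$, this follows from $h(x,b)\ge-2B\eps e$. If $w>\frac12$, then $\|\ell-\varphi\|\le2\eps$, so $\|b-\ell\|\le3\eps(1-w)$. Also $C\tau^2\le2\eps(1-w)$ by \eqref{bernoulli}. Now \eqref{viol} follows from \eqref{tangent}.

For fixed $x'$, the function $h_i+\nabla_uh_i^T\xi_{x'}$ is $2B$-Lipschitz. Compare its values at $(x,b)$ and $(x',\varphi(x'))$, and take the mean. This gives
\[
h(x,b)+A(x,b)\xi\ge(\mu-6B\eps)e\ge\tfrac12\mu e .
\]
Put $t:=(1-w)\mu/(2B)\in[0,\frac12]$ and $q:=b+t\xi$. Then $q$ is polynomial, $q(\hat x)=\hat u$, and $q(x)\in\Omega$ on $X$. By Taylor's theorem,
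\begin{align*}
h_i(x,q)&\ge(1-t)h_i(x,b)+\tfrac12\mu t-\tfrac12Bt^2\\
&\ge(1-w)\Big(\frac{\mu^2}{8B}-5B\eps\Big)=(1-w)\frac{\mu^2}{16B}.
\end{align*}
Since $1-w\ge\tau^2$, this proves \eqref{growth}.

The degree of $q$ is at most $2N'+nN$. In the Lipschitz case, $w\|\ell-\varphi\|\le2L_0\tau \exp(-N'\tau^2)\le L_0/\sqrt{N'}$. So $N=\lceil16nL_0^2/\eps^2\rceil$ and $N'=\lceil\max\{C/\eps,L_0^2/\eps^2\}\rceil$ suffice.
\end{proof}

\begin{cor}
Let $X$ be convex and let MFCQ hold on $G$. A point of $G$ has a polynomial extension if and only if the tangent condition holds there.
\end{cor}

\begin{proof}
We construct a continuous selection through $(\hat x,\hat u)$. By MFCQ, a partition of unity and scaling, there is a smooth compactly supported field $\xi(x,u)$ such that $\nabla_uh_i^T\xi>\|\nabla_xh_i\|$ wherever $i$ is active on $G$. For $x\in X$, solve
\[
\dot u(t)=\|x-\hat x\|\,\xi\big(\hat x+t(x-\hat x),u(t)\big),\qquad u(0)=\hat u .
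\]
If $x\ne\hat x$, every active constraint has a positive derivative along the trajectory, so the trajectory stays in $G$. If $x=\hat x$, it is constant. Thus $x\mapsto u(1)$ is the required selection.
\end{proof}

The growth \eqref{growth} also gives certificates of feasibility. Suppose that $X=\{c_1\ge0,\ldots,c_l\ge0\}$, that the quadratic module $\mathrm{QM}[c]$ is archimedean, and that all $c_j(\hat x)>0$. By \cite{Marshall}, a polynomial that is nonnegative on $X$ lies in $\mathrm{QM}[c]$ if, at each of its zeros in $X$, all $c_j$ are positive and its Hessian is positive definite. So \eqref{growth} gives $h_i(x,q(x))\in\mathrm{QM}[c]$. Under these assumptions and MFCQ, the semidefinite program of \cite[Section~4]{HN} for constraints linear in $u$ is therefore feasible at some order whenever an extension exists.

\subsection{Concave constraints}

For concave constraints, no continuous selection needs to be given, and the degree bound is polynomial.

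\begin{theorem}\label{thm:concave}
Let $X$ be compact, let each $h_i$ be concave in $u$, let each $U(x)$ be nonempty, and let MFCQ hold on $G$. If \eqref{tangent} holds, then $(\hat x,\hat u)$ has a polynomial extension of degree $O\big((n^2+C)B^4/\mu^4\big)$.
\end{theorem}

\begin{proof}
Put $\rho:=\mu^2/(2B)$. For each $x\in X$, take any $u\in U(x)$ and $\xi$ as in \eqref{mfcq}. By Taylor's theorem, $\varphi(x):=u+(\mu/B)\xi$ satisfies $h(x,\varphi(x))\ge\rho e$. Let $c:=\E\varphi(x')$ with $N=\lceil16nB^2/\rho^2\rceil$. Jensen's inequality and \eqref{bern} give
\[
h(x,c)\ge\E h(x,\varphi(x'))\ge\tfrac12\rho e .
\]
Let $\tau:=\|x-\hat x\|$, $N':=\lceil2C/\rho\rceil+1$, $w:=(1-\tau^2)^{N'}$ and $q:=w\ell+(1-w)c$. Concavity and \eqref{bernoulli} give
\[
h_i(x,q)\ge-wC\tau^2+\tfrac12(1-w)\rho\ge0 .
\]
Finally, $q(\hat x)=\hat u$ and $\deg q\le2N'+nN$.
\end{proof}

\subsection{Undecidability on the sphere}

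Without convexity of $X$ or concavity of $h$, there is no effective analogue of Theorems~\ref{thm:main} and~\ref{thm:concave}. For related results on continuous maps, see \cite{CKMVW}. We use the Novikov--Boone theorem \cite{Boone}: there is a finitely presented group $\Gamma$ for which no algorithm decides whether a given word equals $1$.

\begin{theorem}\label{thm:undec}
Let $X$ be the unit sphere $S^2\subseteq\re^3$. Consider single constraints $h\in\mathbb Q[x,u]$, with $p$ arbitrary, for which $G$ is compact and LICQ holds on $G$. No algorithm decides whether some point of $G$ has a polynomial extension. When extensions exist, no computable function of $h$ bounds their least degree.
\end{theorem}

\begin{proof}
Given a word $w$ in the generators of $\Gamma$, add a generator $t$ and the relator $wtw^{-1}t^{-1}$ to the presentation. Let $Y$ be the presentation complex and $\Gamma'$ its fundamental group. Setting $t=1$ retracts $\Gamma'$ onto $\Gamma$, so $w$ has the same order in both groups. Let $P:Y\to S^2$ wrap a triangle inside the new $2$-cell once around the sphere and collapse the rest of $Y$ to a point.

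We claim that $w=1$ if and only if $\deg(P\circ\gamma)=\pm1$ for some continuous $\gamma:S^2\to Y$. If $w=1$, the boundary of the new cell is null-homotopic in the rest of $Y$. The cell and a null-homotopy together give such a $\gamma$.

Conversely, any $\gamma$ lifts to the universal cover and determines a cellular $2$-cycle there. Let $\alpha\in\mathbb Z[\Gamma']$ be its coefficient at the new cell. The coefficient of its boundary at the edge $t$ is $\alpha(w-1)$, so $\alpha w=\alpha$. The sum of the coefficients of $\alpha$ equals $\pm\deg(P\circ\gamma)$. This sum is $0$ if $w$ has infinite order, and is otherwise a multiple of the order of $w$. The claim follows.

Standard piecewise linear constructions realize $Y$ as a rational polyhedron in some $\re^a$, with $P$ semialgebraic. They also give a bounded semialgebraic open neighborhood $Y^+$ and a semialgebraic retraction $\pi:Y^+\to Y$. All of these are computable from $w$. Put
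\[
V:=\{(y,\nu)\in Y^+\times\re^3:\ \|\nu-P(\pi(y))\|<1\}.
\]
There is a polynomial $\psi\ge0$ with rational coefficients such that $\psi<1$ on the graph of $P$ and $\psi>2$ outside $V$. To obtain one, square a Weierstrass approximation on a large ball, and add a high power of a scaled squared norm. Such a $\psi$ can be found by enumeration and Tarski's decision procedure. For $u=(y,T)\in\re^a\times\re^{3\times3}$, let
\[
h(x,u):=\eta-\psi(y,Tx)-8\|TT^T-I\|_F^2,
\]
where $\|\cdot\|_F$ is the Frobenius norm and $\eta\in(1,2)$ is rational. On $G$ we have $(y,Tx)\in V$, and $T$ is bounded and invertible. So $G$ is compact.

The functions $h(x,\cdot)$ for $x\in X$ differ only by substitutions $T\mapsto TO$ with $O\in SO(3)$. Hence they have the same finite set of critical values. We can therefore compute an $\eta$ for which LICQ holds on $G$.

Suppose $(y(x),T(x))$ is a continuous selection. Since $\pi_2(GL_3(\re))=0$, the map $x\mapsto T(x)x\in\re^3\setminus\{0\}$ has degree $\pm1$. By the definition of $V$, it is homotopic to $P\circ\pi\circ y$. So $w=1$.

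Conversely, suppose $w=1$. After a reflection if necessary, $P\circ\gamma$ is homotopic to the identity. Lift the homotopy through the fiber bundle
\[
X\times SO(3)\to X\times S^2,\qquad (x,T)\mapsto(x,Tx),
\]
starting from $T=I$. This gives a continuous $T(x)\in SO(3)$ with $T(x)x=P(\gamma(x))$. Then $(\gamma,T)$ is a continuous selection.

By LICQ and Theorem~\ref{thm:crit}, a polynomial selection exists exactly when a continuous one does, that is, exactly when $w=1$. This proves the first assertion. A computable degree bound would make existence decidable by Tarski's procedure, which proves the second.
\end{proof}

\section{Conclusions and Discussions}\label{sec:con}

For inequality constraints with a compact graph and LICQ, polynomial extensions fall into three regimes. For concave constraints with nonempty fibers, they exist with degree polynomial in $n$ and the conditioning. For general constraints over a convex decision set, they exist and have short explicit descriptions, but their worst case degree is exponential in the condition number. Over general decision sets, their existence is undecidable.

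Equality constraints are not covered, and they bring algebraic obstructions. For example, $U(x)=\{u:\ u^2=1+x^2\}$ has no polynomial selection on any interval. We have not optimized the constants in Algorithm~\ref{alg} or tested it numerically. Two questions remain. Does a bound like \eqref{intro:deg} hold under MFCQ and the tangent condition? Can sparse Moment-SOS relaxations exploit the recursive form of the cuts?

\end{document}
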